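\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\title{Weighted Link Scheduling Under Physical Interference:
A Short Proof Without Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Li, Liu, Li and Xu gave approximation bounds for choosing a
maximum-weight feasible set of wireless links under physical interference.
With length diversity $g(E)$ and power diversity $\log\rho$, the ratio is
$O(g(E))$ for adjustable powers and $O(g(E)\log\rho)$ for fixed powers. It is
$O(g(E))$ for fixed powers that are length-monotone and sub-linear. We prove
all these bounds with one greedy rule, whose analysis uses only the triangle
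inequality, Markov's inequality and $x+y\ge2\sqrt{xy}$. As in the original
theorem, fixed powers must clear the noise by a constant margin, and no cap on
adjustable powers is prescribed. The proof needs no grid, conflict graph or
packing estimate, so it holds in every metric space and for every positive
path-loss exponent. Power control reduces to a formula: a link's power is
proportional to the square root of its weight. In the plane, with exponent
above $2$, a short addition also bounds the powers independently of the
weights.
\end{abstract}

\section{Introduction}

Links in a wireless network share one medium, so a scheduler has to decide in
each time slot which of them may transmit. Graph-based models describe this
decision by conflicts between pairs of links. The physical model adds up the
interference from all active senders, and requires the
signal-to-interference-plus-noise ratio (SINR) at each receiver to reach a
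threshold.

In either model, throughput is maximized by repeatedly scheduling a maximum
weighted independent set of links (MWISL), with queue lengths as weights
\cite{TE}. For the physical model, Zhou \emph{et al.}\
\cite[Theorem~4 and Lemma~7]{Zhou} bound the approximability of this problem in
terms of the length diversity $g(E)$ and the power diversity $\log\rho$. Their
ratio is $O(g(E))$ when the scheduler chooses the powers and $O(g(E)\log\rho)$
when the powers are given. It is again $O(g(E))$ for given powers that are
within a constant factor of each other, or are length-monotone and sub-linear.
Their proof passes through independent sets of disks, several partitioning
lemmas and a recursive power assignment.

The simplest earlier route that we know is the grid argument of Goussevskaia,
Oswald and Wattenhofer \cite{GOW} for uniform power. Halld\'orsson
\cite[Section~3]{H} treats adjustable power in the same way with unit-disk
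graphs, and the other cases follow by also grouping links by power. This route
replaces interference among links of similar length by a separation
requirement, and then needs two geometric estimates. A sum over concentric
rings shows that separated links are feasible. A packing bound shows that a
feasible set has few links in any small region. The separation must be tuned to
the ring sum, which converges only when the path-loss exponent exceeds the
dimension.

This paper removes both estimates, together with the grid or graph that they
serve. We keep the grouping, and within a group we control one quantity: the
sum over links of weight times relative interference. A greedy scan in the
style of Halld\'orsson and Mitra \cite{HM11,HM12} keeps this sum small. Its
symmetric version is minimized over all power assignments by the square roots
of the weights, so the same scan also settles power control.

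Our contributions are the following.
\begin{enumerate}
\item We give one self-contained proof of all the ratios above
(Theorem~\ref{thm:main}). It consists of Markov's inequality and two short
lemmas. The algorithm is deterministic and uses $O(|E|^2)$ arithmetic
operations. As in \cite{Zhou}, fixed powers need a constant noise margin, and
no cap on adjustable powers is prescribed.
\item Under these assumptions the ratios hold in every metric space and for
every positive path-loss exponent. Zhou \emph{et al.}\ asked in their
conclusion whether general metrics could be handled.
\item In their setting, the plane with exponent above $2$, we also recover
their separate upper bound on the assigned powers
(Proposition~\ref{prop:power}). This supplement uses an area estimate, and the
main theorem does not depend on it.
\end{enumerate}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:light} defines light
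sets and finds one of large weight, and Section~\ref{sec:bridge} relates light
sets to feasible sets. Section~\ref{sec:alg} deduces the theorem, and
Section~\ref{sec:power} bounds the powers. Section~\ref{sec:related} discusses
earlier work, and Section~\ref{sec:concl} concludes.

\section{Models and Preliminaries}\label{sec:model}

\subsection{Network model}

The nodes lie in a metric space with distance $d$, and $E$ is a finite set of
links. Link $i$ has a sender $s_i$, a receiver $t_i$ and a length
$d(s_i,t_i)\in[r,R]$, where $r>0$. The \emph{length diversity} is
$g(E)=\log(R/r)$. Logarithms are to base $2$.

The path-loss exponent $\kappa$, the reference loss factor $\eta$, the noise
$\xi$ and the SINR threshold $\sigma$ are arbitrary positive numbers. As in
\cite{Zhou}, the gain from $u$ to $v$ is $\min\{\eta\,d(u,v)^{-\kappa},1\}$.
We write it as $\eta\,D(u,v)^{-\kappa}$, where
\[
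 D(u,v)=\max\{d(u,v),\eta^{1/\kappa}\},
\]
and we put $\ell_i=D(s_i,t_i)$. Any two of the $\ell_i$ are within a factor
$R/r$ of each other.

A set $X$ of links is \emph{feasible} under powers $p_i>0$ if no two of its
links share a node and every $i\in X$ has SINR at least $\sigma$. The second
condition reads
\begin{equation}\label{eq:sinr}
 \sum_{j\in X\setminus\{i\}}\frac{p_j}{p_i}
 \Bigl(\frac{\ell_i}{D(s_j,t_i)}\Bigr)^{\kappa}
 +\frac{\xi\ell_i^{\kappa}}{\eta p_i}\le\frac1\sigma .
\end{equation}

\subsection{Problem definition}

Each link has a weight $w_i$, and $w(X)=\sum_{i\in X}w_i$. Links of weight zero
can be discarded, so we assume $w_i>0$. The MWISL problem asks for a feasible
set of maximum weight, in one of two variants.

\begin{itemize}
\item \textbf{Adjustable power.} The algorithm chooses the powers. It is
compared with the best set that is feasible under any powers.
\item \textbf{Fixed power.} The powers are part of the input. For some constant
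$h>1$, every link has the noise margin
\begin{equation}\label{eq:margin}
 \frac{\xi\ell_i^{\kappa}}{\eta p_i}\le\frac1\sigma-\frac1{h\sigma}.
\end{equation}
This is the assumption $c^{up}\le h\sigma$ of \cite[Definition~1]{Zhou}.
\end{itemize}

For fixed powers, $\rho$ is the ratio of the largest power to the smallest, and
$\log\rho$ is the \emph{power diversity}. The powers are \emph{length-monotone}
if $p_i$ is a nondecreasing function of the length. They are \emph{sub-linear}
if $p_i/d(s_i,t_i)^\kappa$ is a nonincreasing function of the length. Inside
$O(\cdot)$, both diversities are read as at least $1$, and constants may depend
on $\kappa$, $\sigma$ and $h$.

\section{Properties of light sets}\label{sec:light}

A \emph{group} is a set of links with $L\le\ell_i\le2L$ for some $L>0$. In the
fixed-power variant we also require their powers to be within a factor $2$ of
each other. In this section and the next we work inside one group, numbered so
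that $w_1\ge\dots\ge w_n$. Put
\[
 d_{ij}=d(s_i,s_j),\qquad b_{ij}=\Bigl(\frac{L}{L+d_{ij}}\Bigr)^{\kappa}.
\]
The number $b_{ij}$ is a symmetric substitute for the ratio of gains in
\eqref{eq:sinr}, and $b_{ii}=1$. Our substitute for the power of link $i$ is
\[
 z_i=\begin{cases}
 1&\text{for fixed power},\\
 \sqrt{w_i}&\text{for adjustable power}.
 \end{cases}
\]
The \emph{load} of link $i$ in a set $X$ is
\[
 \lambda_X(i)=\sum_{j\in X\setminus\{i\}}b_{ij}\frac{z_j}{z_i},
\]
and $X$ is \emph{$c$-light} if $\lambda_X(i)\le c$ for all $i\in X$. Collecting
terms by pairs, the total weighted load is
\begin{equation}\label{eq:pairs}
 \sum_{i\in X}w_i\lambda_X(i)
 =\sum_{\substack{i,j\in X\\ j<i}}
 b_{ij}\Bigl(w_i\frac{z_j}{z_i}+w_j\frac{z_i}{z_j}\Bigr).
\end{equation}

\begin{lemma}[Markov's inequality]\label{lem:markov}
Let $c>0$. If $\sum_{i\in X}w_i\lambda_X(i)\le c\,w(X)/2$, then
$\{i\in X:\lambda_X(i)\le c\}$ is $c$-light and has weight at least $w(X)/2$.
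\end{lemma}

\begin{IEEEproof}
Each deleted link $i$ contributes more than $cw_i$ to the sum, and deleting
links raises no load.
\end{IEEEproof}

Algorithm~\ref{alg:greedy} accepts a link if the weighted load that it adds to
the earlier choices is small compared with its own weight. At the end it drops
the overloaded links.

\begin{algorithm}[t]
\caption{Greedy selection in one group}\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE A group with $w_1\ge\dots\ge w_n$, and $\tau\in(0,1]$.
\STATE $S\leftarrow\emptyset$;
\FOR{$i=1,\dots,n$}
\STATE Add $i$ to $S$ if $\sum_{j\in S}w_jb_{ij}z_i/z_j\le\tau w_i/4$;
\ENDFOR
\STATE Return $T=\{i\in S:\lambda_S(i)\le\tau\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
For either choice of $z$, the output $T$ of Algorithm~\ref{alg:greedy} is
$\tau$-light, and every $c$-light subset $X$ of the group satisfies
\[
 w(X)\le\frac{2^{\kappa+3}(1+c)}{\tau}\,w(T).
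\]
\end{lemma}

\begin{IEEEproof}
Let $S$ be the final set of accepted links. For $j<i$ we have
$w_i/z_i^2\le w_j/z_j^2$, so the first term in each bracket of \eqref{eq:pairs}
is at most the second. Adding up the acceptance tests therefore gives
$\sum_{i\in S}w_i\lambda_S(i)\le\tau w(S)/2$. By Lemma~\ref{lem:markov}, $T$ is
$\tau$-light and $w(S)\le2w(T)$.

Every link $i$ of the group satisfies
\[
 \frac\tau4\,w_i\le\sum_{j\in S,\ j\le i}w_jb_{ij}\frac{z_i}{z_j}.
\]
Indeed, a rejected link failed the test, and for an accepted link the term
$j=i$ equals $w_i$. Summing over $i\in X$ gives
\begin{equation}\label{eq:charge}
 \frac\tau4\,w(X)\le\sum_{j\in S}\frac{w_j}{z_j}\sum_{i\in X_j}b_{ij}z_i,
\end{equation}
where $X_j=\{i\in X:i\ge j\}$.

Fix $j$ with $X_j\ne\emptyset$, and choose $k\in X_j$ with $d_{jk}$ smallest.
For $i\in X_j$ we have $d_{ik}\le d_{ij}+d_{jk}\le2d_{ij}$, and hence
$b_{ij}\le2^\kappa b_{ik}$. Since $X$ is $c$-light and $z_k\le z_j$,
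\[
 \sum_{i\in X_j}b_{ij}z_i
 \le2^\kappa z_k\bigl(1+\lambda_X(k)\bigr)\le2^\kappa(1+c)z_j .
\]
The right side of \eqref{eq:charge} is thus at most $2^\kappa(1+c)w(S)$, and
$w(S)\le2w(T)$ gives the claim.
\end{IEEEproof}

\section{Bridging the SINR constraint and light sets}\label{sec:bridge}

From now on, take $h=2$ in the adjustable variant, and in both variants let
\[
 \tau=\frac{6^{-\kappa}}{1+2h\sigma}.
\]

\begin{lemma}\label{lem:bridge}
The following hold for subsets of a group.
\begin{itemize}
\item[(a)] In either variant, every feasible set $Y$ contains a
$(2/\sigma)$-light set of weight at least $w(Y)/2$.
\item[(b)] For either choice of $z$, a $\tau$-light set $X$ is feasible under
any powers that satisfy \eqref{eq:margin} and $p_j/p_i\le2z_j/z_i$ for all
$i,j\in X$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Let $Y$ be feasible under powers $p$. Since
$D(s_j,t_i)\le d_{ij}+\ell_i$ and $\ell_i\ge L$, condition \eqref{eq:sinr}
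implies
\begin{equation}\label{eq:nec}
 \sum_{j\in Y\setminus\{i\}}b_{ij}\frac{p_j}{p_i}\le\frac1\sigma
 \qquad(i\in Y).
\end{equation}
For fixed power we have $p_j/p_i\ge1/2$, so $Y$ itself is $(2/\sigma)$-light.
For adjustable power, the bracket in \eqref{eq:pairs} is
\[
 2\sqrt{w_iw_j}\le w_i\frac{p_j}{p_i}+w_j\frac{p_i}{p_j}.
\]
With \eqref{eq:nec} this gives $\sum_{i\in Y}w_i\lambda_Y(i)\le w(Y)/\sigma$,
and Lemma~\ref{lem:markov} applies.

(b) Let $i,j\in X$ be distinct. One of $z_j/z_i$ and $z_i/z_j$ is at least $1$,
so $b_{ij}\le\tau\le6^{-\kappa}$, and hence $d_{ij}\ge5L$. Both links have
length at most $2L$. They therefore share no node, and
\[
 D(s_j,t_i)\ge d_{ij}-2L\ge(L+d_{ij})/2 .
\]
It follows that $(\ell_i/D(s_j,t_i))^\kappa\le4^\kappa b_{ij}$. The sum in
\eqref{eq:sinr} is then at most $2\cdot4^\kappa\tau\le1/(h\sigma)$, and adding
\eqref{eq:margin} gives \eqref{eq:sinr}.
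\end{IEEEproof}

\section{Approximation algorithm with adjustable or fixed transmission power}
\label{sec:alg}

Algorithm~\ref{alg:main} runs the greedy selection in every group and keeps the
best result. Here $\ell_{\min}$ and $p_{\min}$ are the smallest values of
$\ell_i$ and $p_i$ in $E$.

\begin{algorithm}[t]
\caption{Approximation algorithm for MWISL}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Weighted links $E$, and their powers if these are fixed.
\STATE Group the links by $\lfloor\log(\ell_i/\ell_{\min})\rfloor$ and, for
fixed power, also by $\lfloor\log(p_i/p_{\min})\rfloor$;
\STATE Run Algorithm~\ref{alg:greedy} on each nonempty group, with $L$ the
least $\ell_i$ in that group;
\STATE Let $T$ be the heaviest output;
\STATE For adjustable power, set $p_i=M\sqrt{w_i}$, where
$M=\max_{j\in E}2\sigma\xi\ell_j^\kappa/(\eta\sqrt{w_j})$;
\STATE Return $T$ with its powers.
\end{algorithmic}
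\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K=16\cdot12^\kappa(1+2/\sigma)(1+2h\sigma)$. In any metric space and for
any $\kappa>0$, Algorithm~\ref{alg:main} returns a feasible set. Its
approximation ratio is at most
\begin{itemize}
\item[(a)] $K(1+g(E))$ for adjustable power with no cap;
\item[(b)] $K(1+g(E))(1+\log\rho)$ for fixed powers satisfying
\eqref{eq:margin}, which is $O(g(E))$ when $\rho$ is bounded;
\item[(c)] $K(1+(\kappa+1)g(E))$ for length-monotone, sub-linear fixed powers
satisfying \eqref{eq:margin}.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The output is $\tau$-light, and in both variants its powers meet the conditions
of Lemma~\ref{lem:bridge}(b). So it is feasible.

Suppose that there are $N$ nonempty groups. One of them contains a $1/N$
fraction of the weight of an optimal set, and this part $Y$ of the optimal set
is feasible. Lemmas~\ref{lem:bridge}(a) and~\ref{lem:greedy} give
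\[
 w(Y)\le2\cdot\frac{2^{\kappa+3}(1+2/\sigma)}{\tau}\,w(T)=K\,w(T).
\]
The ratio is therefore at most $KN$.

The two grouping indices are integers in $[0,g(E)]$ and $[0,\log\rho]$, which
proves (a) and (b). In case (c), both indices are nondecreasing in the link
length, so $N\le1+g(E)+\log\rho$. The extreme powers belong to a longest and a
shortest link, so sub-linearity gives $\log\rho\le\kappa\,g(E)$.
\end{IEEEproof}

After sorting, the algorithm examines each pair of links a constant number of
times. It uses $O(|E|^2)$ arithmetic operations, counting an exponentiation or
a logarithm as one.

The groups must be compared by their outputs. Choosing the group of largest
total weight in advance, as described in \cite[Section~VII-A]{Zhou}, does not
suffice. For example, $m$ unit-weight links of equal length with a common
receiver outweigh one link of weight $m-1$ in another group, yet only one of
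them can be scheduled.

The passage to throughput is the same as in \cite{Zhou}. Assume bounded
arrivals that are i.i.d.\ over time, with one packet served per scheduled link.
Let $\Lambda$ be the set of rate vectors dominated by convex combinations of
feasible schedules. A policy that always attains a fraction $\gamma$ of the
maximum queue weight stabilizes every rate vector in the interior of
$\gamma\Lambda$ \cite{LS}. Algorithm~\ref{alg:main} is such a policy, with
$\gamma$ the reciprocal of the ratio in Theorem~\ref{thm:main}.

\section{Improving the power assignment}\label{sec:power}

The powers $M\sqrt{w_i}$ can be large when the weights vary widely. Apart from
their approximation theorem, Zhou \emph{et al.}\ bound their powers by
$O(\sigma\xi R^\kappa/\eta)$ \cite[Lemma~5]{Zhou}. In their setting, one more
run of Algorithm~\ref{alg:greedy} gives such a bound. The maximum below
accounts for gains being capped at $1$.

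\begin{proposition}\label{prop:power}
In the Euclidean plane with $\kappa>2$, the ratio $O(g(E))$ for adjustable power
can be attained with all scheduled links using the power
$P=2\sigma\xi\max\{1,R^\kappa/\eta\}$.
\end{proposition}

\begin{IEEEproof}
Let $T$ be the output of Algorithm~\ref{alg:main}, and let $L$ be the parameter
of its group. By the proof of Lemma~\ref{lem:bridge}(b), the disks of radius $L$
around the senders of $T$ are disjoint. Fix $i\in T$. A point $x$ in the disk
around $s_j$ has $L+|x-s_i|\le2(L+d_{ij})$, so
$b_{ij}\le2^\kappa(1+|x-s_i|/L)^{-\kappa}$. Averaging over each disk and
summing,
\[
 \sum_{j\in T}b_{ij}
 \le\frac{2^\kappa}{\pi L^2}\int_{\mathbb R^2}\frac{dx}{(1+|x|/L)^{\kappa}}
 =\frac{2^{\kappa+1}}{(\kappa-1)(\kappa-2)} .
\]
Thus $T$ is $O(1)$-light for the choice $z\equiv1$. Run
Algorithm~\ref{alg:greedy} on $T$ with this choice and the same $L$ and $\tau$.
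By Lemma~\ref{lem:greedy}, the result is $\tau$-light and keeps a constant
fraction of $w(T)$. The power $P$ satisfies \eqref{eq:margin} with $h=2$, so the
result is feasible by Lemma~\ref{lem:bridge}(b).
\end{IEEEproof}

\section{Related works}\label{sec:related}

Grouping by length, and the ratio $O(g(E))$ for weighted links with uniform
power, go back to Goussevskaia \emph{et al.}\ \cite{GOW}. Andrews and Dinitz
\cite{AD} obtained a logarithmic ratio against the unweighted optimum with power
control. Halld\'orsson \cite[Theorem~3.9]{H} proved the weighted version in
metrics whose doubling dimension is less than $\kappa$. We claim no new ratio in
the plane, and we have not optimized $K$.

The closest work in method is that of Halld\'orsson and Mitra. Their unweighted
algorithm for general metrics \cite{HM11} accepts links greedily and then filters
them by Markov's inequality. In \cite[Section~6]{HM12} they remark, without
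proof, that scanning a length class by decreasing weight gives a constant ratio
in that class for fixed length-based powers. Algorithm~\ref{alg:greedy} follows
this outline. It also puts the weights into the acceptance test, so that the
filter preserves half of the weight, where the unweighted test only guarantees
half of the links. The same paper \cite{HM12} obtains a constant ratio for
linear power by linear programming.

Two further steps have known sources. Bounding the interference at an outside
link through a nearest member of a feasible set is an argument used by
Kesselheim and V\"ocking \cite{KV}. Summing the failed tests over an optimal set,
as in \eqref{eq:charge}, follows the unweighted analysis of Kesselheim \cite{K}.

For adjustable power, Lemma~\ref{lem:bridge}(a) is a weighted form of the
symmetry argument in \cite[Lemma~2 and Theorem~16]{HM11}, which treats equal
weights and leads to uniform power. The minimization behind it is classical. It
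also produces the square root in the Donsker--Varadhan rate function of a
reversible Markov process \cite{DV}. We have not found its use for weighted link
scheduling, or Theorem~\ref{thm:main}(a) for general metrics, in earlier work.

Halld\'orsson and Tonoyan \cite{HTb} show that in general metrics, powers that
depend only on length can lose a factor $\Omega(\log|E|)$ in weight, even when
all lengths are equal. This explains why proofs that use uniform power need a
geometric assumption, and why ours lets the power depend on the weight. For
adjustable power and doubling dimension less than $\kappa$, the same authors
obtain the better ratio $O(\log^*(R/r))$ by a considerably longer argument
\cite{HTa}.

\section{Conclusion}\label{sec:concl}

The approximation bounds of Zhou \emph{et al.}\ follow from one weighted greedy
scan per group, with square-root powers in the adjustable case. The only
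geometric fact needed is the triangle inequality. The bounds therefore hold in
all metric spaces, for fixed powers with a noise margin and for adjustable
powers with no cap. Both diversity factors come solely from the number of
groups, so a better ratio by this method would require treating several groups
at once.

\begin{thebibliography}{99}

\bibitem{Zhou}
Y.~Zhou, X.-Y.~Li, M.~Liu, Z.~Li, and X.~Xu, ``Link scheduling for throughput
maximization in multihop wireless networks under physical interference,''
arXiv:1208.0902.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing
systems and scheduling policies for maximum throughput in multihop radio
networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, pp.~1936--1948, 1992.

\bibitem{GOW}
O.~Goussevskaia, Y.~A. Oswald, and R.~Wattenhofer, ``Complexity in geometric
SINR,'' in \emph{Proc. ACM MobiHoc}, 2007, pp.~100--109.

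\bibitem{H}
M.~M. Halld\'orsson, ``Wireless scheduling with power control,'' \emph{ACM
Trans. Algorithms}, vol.~9, no.~1, 2012. Numbering as in arXiv:1010.3427.

\bibitem{HM11}
M.~M. Halld\'orsson and P.~Mitra, ``Wireless capacity with oblivious power in
general metrics,'' in \emph{Proc. SODA}, 2011, pp.~1538--1548. Numbering as in
arXiv:1010.4249.

\bibitem{HM12}
M.~M. Halld\'orsson and P.~Mitra, ``Wireless capacity and admission control in
cognitive radio,'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~855--863. Numbering
as in arXiv:1111.5200.

\bibitem{LS}
X.~Lin and N.~B. Shroff, ``The impact of imperfect scheduling on cross-layer
rate control in multihop wireless networks,'' in \emph{Proc. IEEE INFOCOM},
2005, pp.~1804--1814.

\bibitem{AD}
M.~Andrews and M.~Dinitz, ``Maximizing capacity in arbitrary wireless networks
in the SINR model: Complexity and game theory,'' in \emph{Proc. IEEE INFOCOM},
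2009.

\bibitem{KV}
T.~Kesselheim and B.~V\"ocking, ``Distributed contention resolution in wireless
networks,'' in \emph{Proc. DISC}, 2010.

\bibitem{K}
T.~Kesselheim, ``Approximation algorithms for wireless link scheduling with
flexible data rates,'' in \emph{Proc. ESA}, 2012. arXiv:1205.1331.

\bibitem{DV}
M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of certain Markov
process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.},
vol.~28, pp.~1--47, 1975.

\bibitem{HTb}
M.~M. Halld\'orsson and T.~Tonoyan, ``The price of local power control in
wireless scheduling,'' in \emph{Proc. FSTTCS}, 2015. arXiv:1502.05279.

\bibitem{HTa}
M.~M. Halld\'orsson and T.~Tonoyan, ``How well can graphs represent wireless
interference?'' in \emph{Proc. STOC}, 2015. arXiv:1411.1263.

\end{thebibliography}

\end{document}
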